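\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bB}{\mathbf{B}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title[More regressors than periods]{Correlated Random Coefficient Models with More Regressors than Periods: Sharp Order Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

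\begin{document}

\begin{abstract}
We consider a short panel with $p$ continuous regressors, random slopes that are correlated with them, and no instruments. When the correlation is unrestricted, average partial effects can be learned only if there are more than $p$ periods. We determine how many periods are needed when the conditional mean of each slope is a sum of unknown functions of prescribed groups of regressors. The answer depends only on two clique numbers of the grouping. We give necessary and sufficient conditions for identification and for root-$n$ estimation. If selection is additive across regressors, three periods identify any number of average effects, the minimax rate with three periods is $\sqrt{\log n/n}$, and four periods give the rate $n^{-1/2}$. With interactions of order $k$, these numbers become $k+2$ and $k+3$. A series estimator attains the optimal rates without trimming, has an asymptotically normal $t$-statistic in both regimes, and can be made efficient in the root-$n$ regime.
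\end{abstract}

\maketitle

\section{Introduction}

Panel data make it possible to learn an average effect without instruments, even when agents choose their regressors with some knowledge of their own slopes. The usual price is one additional period for each heterogeneous slope. A researcher with four waves of data and ten regressors cannot pay it, and will typically assume that most slopes are unrelated to the regressors. This paper finds the exact price when every slope may depend on every regressor, and only the interactions in that dependence are limited.

Suppose that unit $i$ is observed in periods $t=0,\dots,T$, and that
\[
y_{it}=\eta_i+\delta_t+\sum_{j=1}^p x_{jit}\beta_{ji}+v_{it}.
\]
Taking first differences removes the unrestricted effect $\eta_i$ and leaves $T$ equations,
\begin{equation}\label{eq:model}
Y_i=\alpha+X_i\beta_i+e_i,\qquad E[e_i\mid X_i]=0.
\end{equation}
Here $\alpha\in\R^T$ collects the time effects, and the $j$th column of the $T\times p$ matrix $X_i$ is the differenced path of regressor $j$. Throughout, \emph{the number of periods is $T+1$}. With $b(x)=E[\beta_i\mid X_i=x]$, the regression function is
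\begin{equation}\label{eq:reduced}
m(x)=E[Y_i\mid X_i=x]=\alpha+x\,b(x)=\alpha+\sum_{j=1}^p x_jb_j(x).
\end{equation}
The target is the vector of Average Partial Effects (APE), $\beta=E[b(X_i)]$.

When $b$ is unrestricted, \citet{chamberlain1992} derives the efficiency bound for $\beta$, which is finite only if $T>p$ and nearly singular regressor matrices are rare enough. \citet{graham2012} show that $\beta$ is irregularly identified when $T=p$. Inference at or near this boundary has been developed by \citet{sasaki2021}, \citet{pesaran2026} and \citet{chen2026}. All these methods solve \eqref{eq:reduced} at one value of $x$ at a time, and so require $T\ge p$.

For $T<p$, some restriction on $b$ is unavoidable. One may take the slopes to be mean independent of the detrended regressors \citep{wooldridge2005}, specify $b$ parametrically \citep{wooldridge2019}, or impose exchangeability or index restrictions \citep{altonji2005,bester2009}. \citet{botosaru2026} give sharp support conditions for $T<p$ when the moments of the coefficients do not vary with the regressors. They also consider control variables, and moments that are linear in known functions.

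\citet{centorrino2019} propose a different route. They use a single equation, $T=1$, and let each $b_j$ be a sum of unknown functions of one regressor each. As they observe, additivity alone leaves some of these functions confounded, and they add orthogonality restrictions. Their work raises the question that we answer here: how far can limits on interactions substitute for time periods?

We allow each slope its own list of permitted interactions. Call a set of regressors a \emph{clique} if the slope of each member may depend jointly on all the other members. Call it a \emph{strong clique} if the slope of each member may depend jointly on the whole set. Let $\omega$ and $\kappa\ge1$ be the largest sizes of a clique and of a strong clique. Our main results are that
\begin{align}
\text{$\beta$ is identified in every design}\quad&\Longleftrightarrow\quad T\ge\max\{\omega,\kappa+1\},\label{eq:order1}\\
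\text{$\beta$ is estimable at the rate $n^{-1/2}$}\quad&\Longleftrightarrow\quad T\ge\max\{\omega,\kappa+2\}.\label{eq:order2}
\end{align}
The first statement requires no smoothness. The second is in the minimax sense, for smooth $b$ and a support that has the origin in its interior. Table \ref{tab} gives some special cases. Its first row is the classical one. In the next four, the number of regressors is irrelevant.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\hline
&&&\multicolumn{2}{c}{Periods needed for}\\
Conditional means of the slopes&$\omega$&$\kappa$&\eqref{eq:order1}&\eqref{eq:order2}\\
\hline
Unrestricted&$p$&$p$&$p+2$&$p+3$\\
Additive across regressors, $p\ge2$&$2$&$1$&$3$&$4$\\
Interactions of order at most $k$, $1\le k<p$&$k+1$&$k$&$k+2$&$k+3$\\
$q$ unrestricted, the rest additive, $1\le q<p$&$\max\{q,2\}$&$q$&$q+2$&$q+3$\\
$b_j$ any function of $x_1,\dots,x_j$&$1$&$1$&$3$&$4$\\
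$b_j=g_j(x_j)+\tilde g_j(x_{-j})$, $p\ge3$&$p$&$1$&$p+1$&$p+1$\\
\hline
\end{tabular}
\medskip
\caption{Smallest number of periods, $T+1$.}\label{tab}
\end{table}

The main step is an inequality that bounds $b$ by averages of $|m|$, although the matrix $x$ may have a null space at every point. It shows that the inverse problem is ill conditioned only where the regressors of a strong clique are nearly collinear. The closest result we know is the norm equivalence of \citet[Lemma 1]{lee2012}. It concerns one equation with additive coefficients, excludes each regressor from its own coefficient, and normalizes away the unidentified directions. Our proof compares units on a random product grid, and uses Liouville's theorem to show that the resulting linear system has full rank.

Section \ref{sec:iden} treats identification and Section \ref{sec:est} treats estimation. Section \ref{sec:concl} concludes. The proofs are in the Appendix.

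\subsection*{Notations}
We write $[p]=\{1,\dots,p\}$. For $A\subseteq[p]$, the matrix $x_A$ has the columns $x_j\in\R^T$, $j\in A$, and $x_{-A}$ has the others. We abbreviate $A\cup\{j\}$ and $A\setminus\{j\}$ to $A\cup j$ and $A\setminus j$. The Euclidean norm of a vector or array is $|\cdot|$. For a function $h$, we let $\|h\|_2^2=E|h(X_i)|^2$ and $\|h\|_\infty=\sup_x|h(x)|$. Sample means are denoted by $\En$. The integers $p$ and $T$ are fixed, and the positive constants $c$ and $C$ may change from line to line.

\section{Identification}\label{sec:iden}

If $\tilde\alpha+x\tilde b(x)=0$ on the support, then replacing $(\alpha,\beta_i)$ by $(\alpha+\tilde\alpha,\beta_i+\tilde b(X_i))$ leaves the data unchanged and shifts the APE by $E[\tilde b(X_i)]$. There are two simple ways to produce such a pair. First, any $T+1$ columns are linearly dependent. For $J=\{j_1<\dots<j_{T+1}\}$, Cramer's rule gives the solution
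\begin{equation}\label{eq:cramer}
\tilde\alpha=0,\qquad \tilde b_{j_l}(x)=(-1)^l\det x_{J\setminus j_l},\qquad \tilde b_j=0\ \text{ for } j\notin J.
\end{equation}
Second, $T$ columns can absorb the time effects. If $|F|=T$ and $x_F$ is invertible on the support, then any $\tilde\alpha$ can be paired with
\begin{equation}\label{eq:absorb}
\tilde b_F(x)=-x_F^{-1}\tilde\alpha,\qquad \tilde b_j=0\ \text{ for } j\notin F.
\end{equation}
We show that a pattern of interactions that excludes these two solutions excludes all others.

\begin{assumption}\label{ass:structure}
For each $j\in[p]$, $\cH_j$ is a known nonempty family of subsets of $[p]$, closed under taking subsets, and
\[
b_j(x)=\sum_{A\in\cH_j}g_{j,A}(x_A)
\]
for some real-valued Borel functions $g_{j,A}$. For at least one $j$, we have $\{j\}\in\cH_j$.
\end{assumption}

\begin{assumption}\label{ass:design}
The support of $X_i$ is $\cX=\cX_1\times\dots\times\cX_p$, where each $\cX_j\subset\R^T$ is a compact rectangle with nonempty interior. The density $f$ of $X_i$ with respect to the uniform distribution $\mu$ on $\cX$ satisfies $1/C_0\le f\le C_0$.
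\end{assumption}

Let $\cB$ be the linear space of all functions $b$ of the form in Assumption \ref{ass:structure}. Each $b_j$ follows a hierarchical functional ANOVA model in the sense of \citet{stone1994}, with whole regressor paths as arguments. Interactions across periods are therefore unrestricted. The components $g_{j,A}$ are not normalized, since only their sum matters. The last sentence of the assumption says that some slope may depend on its own regressor. We call a distribution that satisfies Assumption \ref{ass:design} a \emph{design}. The regressors may be dependent, and the support need not contain stayers.

A set $J\subseteq[p]$ is a \emph{clique} if $J\setminus j\in\cH_j$ for every $j\in J$. It is a \emph{strong clique} if $J\in\cH_j$ for every $j\in J$. Both properties pass to subsets. Let $\omega_j$ and $\kappa_j$ be the largest sizes of a clique and of a strong clique containing $j$, with $\kappa_j=0$ if there is none. Then $\omega=\max_j\omega_j$ and $\kappa=\max_j\kappa_j$ satisfy $1\le\kappa\le\omega$. Define
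\[
\rho_j(x)=\min\Big\{1,\ \min_{F}\operatorname{dist}\big(x_j,\operatorname{span}\{x_l:l\in F\setminus j\}\big)\Big\},
\]
where $F$ runs over the strong cliques containing $j$, and $\rho_j=1$ if $\kappa_j=0$. Each span has dimension at most $\kappa_j-1$. Conditioning on the other columns therefore gives, for $T\ge\kappa_j$,
\begin{equation}\label{eq:smallball}
\Pr\{\rho_j(X_i)\le t\}\le Ct^{\,T-\kappa_j+1},\qquad 0<t<1.
\end{equation}

\begin{theorem}\label{th:stable}
Let $T\ge\max\{\omega,\kappa+1\}$. There is a constant $C$, depending only on $p$, $T$ and $\cX$, with the following property. For all $\alpha\in\R^T$ and $b\in\cB$, the function $m(x)=\alpha+xb(x)$ satisfies
\begin{equation}\label{eq:stable}
|\alpha|+\rho_j(x)\,|b_j(x)|\le C\sum_{A\subseteq[p]}\int|m(x_A,z_{-A})|\,\mu(dz)
\end{equation}
for every $x\in\cX$ and $j\in[p]$. Consequently, under Assumption \ref{ass:design}, and with $C$ depending also on $C_0$,
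\begin{equation}\label{eq:norms}
\|\rho_jb_j\|_2\le C\|m\|_2,\qquad \|\rho_jb_j\|_\infty\le C\|m\|_\infty.
\end{equation}
\end{theorem}

With unrestricted $b$ and $\alpha=0$, the bound $\rho_j|b_j|\le|m|$ follows from partitioned regression within each unit. Theorem \ref{th:stable} says that, once different units are compared, only the members of a strong clique need to be partialled out.

\begin{theorem}\label{th:iden}
Let Assumptions \ref{ass:structure} and \ref{ass:design} hold.
\begin{itemize}
\item[(i)] The vector $\beta$ is identified in every design if and only if $T\ge\max\{\omega,\kappa+1\}$. In that case $\alpha$ is identified, and so is $b$ up to a null set.
\item[(ii)] Suppose that $0\in\cX$ and that $b$ is known to be continuous. Then $b_j$ is identified if and only if $T\ge\omega_j$.
\item[(iii)] If $T<\omega_j$, then every real value of $\beta_j$ is compatible with the data, unless $E[\det X_{J\setminus j}]=0$ for all cliques $J\ni j$ of size $T+1$.
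\end{itemize}
\end{theorem}

Part (ii) shows what stayers contribute. They rule out \eqref{eq:absorb} but not \eqref{eq:cramer}, so they save at most one period in identifying $b$. For unrestricted $b$, parts (i) and (ii) give the order conditions $T>p$ and $T\ge p$ of \citet{chamberlain1992} and \citet{graham2012}.

\begin{example}[Additive selection]
Let $b_j(x)=\sum_lg_{jl}(x_l)$ with smooth components, and write $x_{jt}$ for the $t$th entry of $x_j$. For $j\ne l$, the $t$th equation gives
\[
\frac{\partial^2m_t}{\partial x_{jt}\,\partial x_{lt'}}=\frac{\partial g_{jl}}{\partial x_{lt'}}+1\{t=t'\}\frac{\partial g_{lj}}{\partial x_{jt}}.
\]
When $T=1$, only the sum of the two terms is observed. This is the confounding noted by \citet{centorrino2019}. When $T\ge2$, we can take $t\ne t'$ and separate the terms, for all pairs of regressors at once. This argument differentiates $m$ twice, and so suggests a slow rate of estimation. Theorem \ref{th:stable} shows that no derivatives are lost.
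\end{example}

\begin{remark}[Other supports]
The sufficiency in part (i) holds whenever $X_i$ has a Lebesgue density that is positive on an open set of probability one. It is enough to cover that set by countably many rectangles.
\end{remark}

\begin{remark}[Approximate restrictions]
If $T\ge\max\{\omega,\kappa+2\}$, then \eqref{eq:smallball} gives $\|1/\rho_j\|_2<\infty$. By \eqref{eq:norms} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:bounded}
E|b_j(X_i)|\le C\|m\|_2\qquad\text{for all }\alpha\in\R^T,\ b\in\cB.
\end{equation}
Suppose the true $b$ is only known to lie within $L^2$ distance $\epsilon$ of $\cB$. Applying \eqref{eq:bounded} to the difference of the approximations of two observationally equivalent candidates shows that the identified set for $\beta$ has diameter at most $C\epsilon$.
\end{remark}

\section{Estimation}\label{sec:est}

The observations $(Y_i,X_i)$, $i=1,\dots,n$, are independent and identically distributed. Write $U_i=Y_i-m(X_i)$ and $\Sigma(x)=\operatorname{Var}(U_i\mid X_i=x)$. Let $k$ be the largest size of a set in $\bigcup_j\cH_j$, and let $d=kT$.

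\subsection{A series estimator}
Cut each side of $\cX_l$ into $M$ equal intervals. Let $\mathcal S_l$ be the space of functions that are polynomials of degree at most $D$ on each of the resulting $M^T$ cells, where $D$ is fixed. Put $K=M^d$, and let $\cB_K$ consist of the $b\in\cB$ with components $g_{j,A}\in\bigotimes_{l\in A}\mathcal S_l$. This space has dimension $O(K)$.

Let the columns of $\Psi(x)$ be a basis of $\cB_K$, and set
\[
\bS(x)=[\,I_T,\ x\Psi(x)\,],\qquad \bB(x)=[\,0_{p\times T},\ \Psi(x)\,].
\]
For a $T\times T$ weight matrix $W(x)$, which may be the identity, define
\[
\hat G=\En[\bS'W\bS],\qquad \hat\pi=\hat G^{-}\En[\bS'WY],\qquad \hat b=\bB\hat\pi,\qquad \hat\beta=\En[\hat b].
\]
This is pooled weighted least squares, followed by averaging of the fitted slopes. It is a multi-equation counterpart of the sieve estimator of \citet{centorrino2019}. We estimate the variance by $\hat V=\En[\hat\psi\hat\psi']$, where
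\[
\hat\psi_i=\hat b(X_i)-\hat\beta+\En[\bB]\,\hat G^{-}\bS(X_i)'W(X_i)\{Y_i-\bS(X_i)\hat\pi\}.
\]

\subsection{Asymptotic properties}

\begin{assumption}\label{ass:smooth}~
\begin{itemize}
\item[(i)] $|\alpha|\le C_0$, and each $g_{j,A}$ has H\"older norm of order $s$ at most $C_0$, where $s>d/2$.
\item[(ii)] The eigenvalues of $\Sigma(x)$ are at least $1/C_0$, and $E[|U_i|^4\mid X_i]\le C_0$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{ass:tuning}~
\begin{itemize}
\item[(i)] $D\ge s$, $K\log n/n\to0$ and $\sqrt nK^{-s/d}\to0$.
\item[(ii)] The function $W$ is nonrandom and may depend on $n$. Each $W(x)$ is symmetric with eigenvalues in $[1/C_0,C_0]$.
\end{itemize}
\end{assumption}

No smoothness is required of $f$ or $\Sigma$. With additive selection and four periods, the condition on $b$ is $s>3/2$, whatever the value of $p$. The choice $K\asymp n/\log^2n$ works for all $s\in(d/2,D]$.

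Fix $\cX$, the families $\cH_j$, $s$ and $C_0\ge T(T+2)$. Let $\cP$ be the class of data generating processes that satisfy \eqref{eq:model} and Assumptions \ref{ass:structure}, \ref{ass:design} and \ref{ass:smooth}. The lower bound on $C_0$ ensures that standard normal errors are allowed. Put
\[
\ell_j=\begin{cases}1&\text{if }T\ge\kappa_j+2,\\ \log n&\text{if }T=\kappa_j+1.\end{cases}
\]

\begin{theorem}\label{th:normal}
Let $T\ge\max\{\omega,\kappa+1\}$ and let Assumption \ref{ass:tuning} hold. Then, uniformly over $\cP$, for every $j$ and every fixed nonzero $\lambda\in\R^p$,
\[
\hat\beta_j-\beta_j=O_P\Big(\sqrt{\ell_j/n}\Big),\qquad
\frac{\sqrt n\,\lambda'(\hat\beta-\beta)}{(\lambda'\hat V\lambda)^{1/2}}\overset{d}{\longrightarrow}N(0,1).
\]
\end{theorem}

The same confidence interval is thus valid at both rates, and no unit is trimmed.

Now let $T\ge\max\{\omega,\kappa+2\}$. Let $\cM$ be the $L^2$ closure of the functions $h(x)=\tilde\alpha+x\tilde b(x)$, where $\tilde b\in\cB$ has bounded components. By Theorem \ref{th:iden}, $h$ determines $\tilde b$, and we write $\tilde b=b[h]$. By \eqref{eq:bounded} and the Riesz representation theorem, there is a unique $h_j^*\in\cM$ such that
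\begin{equation}\label{eq:riesz}
E\big[h_j^{*\prime}\Sigma^{-1}h\big]=E\big[b_j[h]\big]\qquad\text{for all such }h.
\end{equation}
Define
\[
\psi_j^*=b_j(X)-\beta_j+h_j^*(X)'\Sigma(X)^{-1}U.
\]

\begin{theorem}\label{th:efficient}
Let $T\ge\max\{\omega,\kappa+2\}$, and fix an element of $\cP$. Then $\psi^*$ has finite variance. It is the efficient influence function for $\beta$ with respect to the submodels that lie in $\cP$ for some value of $C_0$. If Assumption \ref{ass:tuning} holds and $\|W-\Sigma^{-1}\|_2\to0$, then
\[
\sqrt n(\hat\beta-\beta)=\sqrt n\,\En[\psi^*]+o_P(1).
\]
\end{theorem}

The form of $\psi^*$ is familiar \citep{chamberlain1992,ai2012}. What is new is that it exists when $p$ exceeds $T$.

The weights can be estimated without further assumptions. Set aside $n_1$ observations, with $n_1\to\infty$ and $n_1/n\to0$. Use them to estimate $E[Y\mid X]$ and $E[YY'\mid X]$ by nearest neighbors, a method that is consistent in $L^2$ for any square integrable response \citep{stone1977}. Truncate the eigenvalues of the implied variance to $[1/C_0,C_0]$ and invert. The theorem then applies conditionally on this subsample.

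The next result shows that neither the rates nor the order conditions can be improved.

\begin{theorem}\label{th:lower}
Let the origin be an interior point of $\cX$. In each of the cases
\[
\epsilon_n=\begin{cases}
1&\text{if }T<\omega_j,\\
n^{-(s+1)/(2s+3)}&\text{if }T=\kappa_j,\\
\sqrt{\log n/n}&\text{if }T=\kappa_j+1,\\
n^{-1/2}&\text{for any }T,
\end{cases}
\]
there is $c>0$ such that, for all large $n$, every estimator $\tilde\beta_j$ satisfies
\[
\sup_{\cP}\Pr\big\{|\tilde\beta_j-\beta_j|\ge c\,\epsilon_n\big\}\ge1/4.
\]
\end{theorem}

The second case is the irregularity found by \citet{graham2012}, and it covers the two-period additive model. For the unrestricted model, \citet{chen2026} approach rates of this form under related smoothness conditions. Logarithmic losses like the one in the third case are known in other inverse weighting problems \citep{khan2010}.

Since $T\ge\omega$ implies $T\ge\kappa$, Theorems \ref{th:normal} and \ref{th:lower} together give \eqref{eq:order2}.

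\begin{corollary}
Let the origin be an interior point of $\cX$. The vector $\beta$ can be estimated at the rate $n^{-1/2}$, uniformly over $\cP$, if and only if $T\ge\max\{\omega,\kappa+2\}$. Whenever $T\ge\max\{\omega,\kappa+1\}$, the minimax rate for $\beta_j$ is exactly $\sqrt{\ell_j/n}$.
\end{corollary}

\subsection{Models with control variables}
Let $Z_i\in[0,1]^{d_Z}$ be a vector of controls, and suppose that
\[
E[Y_i\mid X_i,Z_i]=\alpha(Z_i)+X_ib(X_i,Z_i),\qquad b_j(x,z)=\sum_{A\in\cH_j}g_{j,A}(x_A,z).
\]
The controls may interact with every component. If $Z_i$ contains the initial levels of the regressors, then selection may depend on their levels as well as on their changes.

\begin{proposition}\label{prop:controls}
Let $(X_i,Z_i)$ have a density bounded away from zero and infinity on $\cX\times[0,1]^{d_Z}$. Put $d=kT+d_Z$. Let Assumptions \ref{ass:smooth} and \ref{ass:tuning} hold with $(X_i,Z_i)$ as conditioning variables, and with the H\"older bound imposed on $\alpha(\cdot)$ as well. Multiply the columns of $\bS$ and $\bB$ by a basis of the piecewise polynomials of degree at most $D$ on $M^{d_Z}$ equal cells in $z$. Then Theorems \ref{th:normal} and \ref{th:efficient} hold for $\beta=E[b(X_i,Z_i)]$, under the same conditions on $T$.
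\end{proposition}

\section{Conclusions}\label{sec:concl}

The length of panel needed to learn average effects without instruments is set by the largest group of regressors whose slopes all depend jointly on the group. The total number of regressors plays no separate role. We have given the exact order conditions, and shown that series least squares attains the best possible rates whenever the model is identified in every design.

Two questions remain open. When $T=\omega=\kappa$, identification relies on singular regressor matrices, and we have only a lower bound on the rate. Also, our constants depend on $p$, so the results do not say how fast $p$ may grow with $n$, or how precise the estimator is in samples of moderate size.

\setcounter{section}{0}
\renewcommand{\thesection}{\Alph{section}}
\section{Appendix}

\subsection{Preamble}
It is classical that the polynomial solutions of $xb(x)=0$ are generated by \eqref{eq:cramer} \citep{buchsbaum1964}. That fact suggests the condition $T\ge\omega$, but we do not use it, because we need a quantitative statement about arbitrary functions.

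We work with the anchored decomposition \citep[see][]{kuo2010}. Fix $a\in\cX$. For a function $h$ of $y\in\cX$, let $Q_lh$ be obtained by setting $y_l=a_l$, and let $\Delta_l=I-Q_l$. These operators commute. For $R\subseteq[p]$ and $j\in R$, put
\[
h_R=\prod_{l\in R}\Delta_l\prod_{l\notin R}Q_l\,h,\qquad
u_{j,R}=\prod_{l\in R\setminus j}\Delta_l\prod_{l\notin R}Q_l\,b_j .
\]
Both are functions of $y_R$, and $h=\sum_Rh_R$. Writing $b_{j,R}=(b_j)_R$, we have
\begin{equation}\label{eq:u}
\Delta_ju_{j,R}=b_{j,R},\qquad Q_ju_{j,R}=b_{j,R\setminus j},\qquad b_j=\sum_{R\ni j}u_{j,R}.
\end{equation}
Also, $u_{j,R}(y)=0$ whenever $y_l=a_l$ for some $l\in R\setminus j$. Define
\[
J(R)=\{j\in R:R\setminus j\in\cH_j\},\qquad F(R)=\{j\in R:R\in\cH_j\}.
\]
Then $F(R)\subseteq J(R)$, the set $J(R)$ is a clique, and $F(R)$ is a strong clique.

Let $b\in\cB$. Since $\Delta_l$ annihilates functions that do not depend on $y_l$,
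\begin{equation}\label{eq:vanish}
u_{j,R}=0\ \text{ for }j\in R\setminus J(R),\qquad b_{j,R}=0\ \text{ for }j\in R\setminus F(R).
\end{equation}
Multiplication by $y_j$ commutes with $Q_l$ for $l\ne j$. Hence, for $m(y)=\alpha+yb(y)$ and $R\ne\emptyset$,
\begin{align}
m_R&=\sum_{j\in R}\Delta_j(y_ju_{j,R})+\sum_{j\notin R}a_j\,Q_ju_{j,R\cup j},\label{eq:mR}\\
\Delta_j(y_ju_{j,R})&=y_jb_{j,R}+(y_j-a_j)\,Q_ju_{j,R}.\label{eq:product}
\end{align}

We shall study the first sum in \eqref{eq:mR} on a finite grid. Let $V$ be a finite-dimensional real or complex vector space, and let $F\subseteq J$ be finite index sets. For each $j\in J$, take vectors $v_{j,1},\dots,v_{j,N_j}\in V$, and put $\mathcal I=\prod_{j\in J}\{1,\dots,N_j\}$. Let $\cU$ be the space of tuples $u=(u_j)_{j\in J}$ of scalar arrays on $\mathcal I$ such that
\begin{itemize}
\item $u_j(i)=0$ whenever $i_l=1$ for some $l\in J\setminus j$;
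\item $u_j(i)$ does not depend on $i_j$ if $j\notin F$.
\end{itemize}
Let $i^{j}$ be the index $i$ with its $j$th entry replaced by $1$. Define $\Phi:\cU\to V^{\mathcal I}$ by
\begin{equation}\label{eq:Phi}
(\Phi u)(i)=\sum_{j\in J}\big\{v_{j,i_j}u_j(i)-v_{j,1}u_j(i^{j})\big\}.
\end{equation}
Lemmas \ref{lem:rank} and \ref{lem:grid} below give conditions under which $\Phi$ is injective and bounded below.

\subsection{Proof of Theorem \ref{th:stable}}
Fix $\alpha$, $b$ and $x$. No constant below depends on them.

\emph{Step 1: a random grid.} Let $N$ be as in Lemma \ref{lem:grid}. For each $l$, draw $z_{l,1},\dots,z_{l,N}$ uniformly from $\cX_l$, all independently. Let $G_l$ be the set of these points, and take the anchor $a_l=z_{l,1}$. Let $\varepsilon$ be the sum of $|m(y)|$ over $y\in\prod_l(G_l\cup\{x_l\})$. Then $|m_R|\le 2^p\varepsilon$ on this product set, and
\begin{equation}\label{eq:Eeps}
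E\varepsilon\le N^p\sum_{A\subseteq[p]}\int|m(x_A,z_{-A})|\,\mu(dz).
\end{equation}

For each pair $S\subseteq R\subseteq[p]$, put
\[
A=R\setminus S,\qquad J=J(R)\cap S,\qquad F=F(R)\cap S,\qquad \tau=T-|F(R)\cap A|.
\]
The order condition gives
\[
|J|+|F(R)\cap A|\le|J(R)|\le T,\qquad |F|+|F(R)\cap A|=|F(R)|<T.
\]
Thus $\tau\ge|J|$ and $\tau>|F|$. Choose a $\tau\times T$ matrix $\Pi$ with orthonormal rows such that $\Pi x_l=0$ for all $l\in F(R)\cap A$. This matrix does not depend on the grid. Apply Lemma \ref{lem:grid} with $\eta=3^{-p}/2$ to each pair $(S,R)$ for which $J\ne\emptyset$. There are at most $3^p$ pairs, so all the conclusions hold on an event $\mathcal E$ of probability at least $1/2$.

\emph{Step 2: an induction.} We claim that, on $\mathcal E$,
\begin{equation}\label{eq:claim}
|u_{j,R}(x_{R\setminus S},z_S)|\le C\varepsilon\qquad\text{for all }j\in S\subseteq R\text{ and }z_S\in\textstyle\prod_{l\in S}G_l.
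\end{equation}
We use downward induction on $|S|$. Fix $(S,R)$, and assume \eqref{eq:claim} for all pairs whose first set is larger. When $|S|=p$, this assumption is empty and is not used. By \eqref{eq:vanish}, only $j\in J$ needs attention.

Evaluate \eqref{eq:mR} at $y_R=(x_A,z_S)$, and consider the terms with $j\notin S$.
\begin{itemize}
\item If $j\notin R$, then $|Q_ju_{j,R\cup j}|\le C\varepsilon$. This is \eqref{eq:claim} for the pair $(S\cup j,R\cup j)$, with $z_j=a_j$.
\item If $j\in A$, use \eqref{eq:product}. We have $|Q_ju_{j,R}|\le C\varepsilon$, by \eqref{eq:claim} for the pair $(S\cup j,R)$, with $z_j=a_j$. The remaining term $x_jb_{j,R}$ is zero if $j\notin F(R)$, and is annihilated by $\Pi$ otherwise.
\end{itemize}
Multiplying \eqref{eq:mR} by $\Pi$ therefore gives
\[
\Big|\Pi\sum_{j\in J}\Delta_j(y_ju_{j,R})(x_A,z_S)\Big|\le C\varepsilon\qquad\text{for all }z_S\in\textstyle\prod_{l\in S}G_l.
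\]
Fix $z_{S\setminus J}$ and let $z_J$ run over the grid. By \eqref{eq:u}, \eqref{eq:vanish} and the vanishing of $u_{j,R}$ at the anchor, the values of $(u_{j,R})_{j\in J}$ form an element $u$ of $\cU$. The last display says that $|\Phi u|\le C\varepsilon$, where $\Phi$ is built from the vectors $\Pi z_{j,i}$. On $\mathcal E$, it follows that $|u|\le C\varepsilon$. This proves \eqref{eq:claim}.

\emph{Step 3: conclusion.} We stay on $\mathcal E$. Taking $S=\{j\}$ and $z_j=a_j$ in \eqref{eq:claim} gives
\begin{equation}\label{eq:offdiag}
|Q_ju_{j,R}(x)|=|b_{j,R\setminus j}(x)|\le C\varepsilon\qquad\text{for all }R\text{ and }j\in R.
\end{equation}
Now evaluate \eqref{eq:mR} and \eqref{eq:product} at $y=x$. By \eqref{eq:vanish} and \eqref{eq:offdiag},
\[
\Big|\sum_{l\in F(R)}x_lb_{l,R}(x)\Big|\le C\varepsilon.
\]
For $j\in F(R)$, project this vector on the orthogonal complement of $\{x_l:l\in F(R)\setminus j\}$. Since $F(R)$ is a strong clique, we obtain $\rho_j(x)|b_{j,R}(x)|\le C\varepsilon$. Every other component of $b_j(x)$ is zero by \eqref{eq:vanish} or is covered by \eqref{eq:offdiag}. Moreover, $\alpha=m(a)-\sum_la_lb_{l,\emptyset}$. Hence
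\[
|\alpha|+\rho_j(x)|b_j(x)|\le C\varepsilon\qquad\text{on }\mathcal E.
\]
The left side is not random, so it is at most $2CE\varepsilon$. With \eqref{eq:Eeps}, this proves \eqref{eq:stable}. The second bound in \eqref{eq:norms} is immediate. The first follows from Jensen's inequality under $\mu$ and the bounds on $f$. \qed

\subsection{Proof of Theorem \ref{th:iden}}
Let $(\alpha,b)$ denote the difference of two observationally equivalent parameters, so that $m=0$ almost everywhere.

(i) Let $T\ge\max\{\omega,\kappa+1\}$. By Fubini's theorem, the right side of \eqref{eq:stable} vanishes for almost every $x$. Since $\rho_j>0$ almost everywhere, we get $\alpha=0$ and $b=0$ almost everywhere.

If $T<\omega$, take a clique $J$ of size $T+1$. The function in \eqref{eq:cramer} belongs to $\cB$. It has nonzero mean on any rectangle where one of its determinants is positive. If $T\le\kappa$, take a strong clique $F$ of size $T$, and a rectangle on which $x_F$ is close to the identity. For $\tilde\alpha\ne0$, the function in \eqref{eq:absorb} belongs to $\cB$ and has nonzero mean.

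(ii) Let $T\ge\omega_j$. By continuity, $m=0$ on all of $\cX$. With the anchor $a=0$, equation \eqref{eq:mR} reads $\sum_{l\in J(R)}y_lu_{l,R}=0$. If $j\in J(R)$, then $|J(R)|\le T$, so the columns of $y_{J(R)}$ are linearly independent on a dense set. By continuity, $u_{j,R}=0$. Together with \eqref{eq:u} and \eqref{eq:vanish}, this gives $b_j=0$. If $T<\omega_j$, use \eqref{eq:cramer} with a clique that contains $j$.

(iii) Add arbitrary multiples of \eqref{eq:cramer} to the slopes, using a clique with $E[\det X_{J\setminus j}]\ne0$. \qed

\subsection{Proof of Theorem \ref{th:normal}}
Given Lemma \ref{lem:sieve}, the argument follows the usual lines for series estimators \citep{newey1997,belloni2015}. To obtain uniformity, we work along an arbitrary sequence in $\cP$.

\emph{Step 1: the design matrices.} By Theorem \ref{th:stable}, $E[\bS'W\bS]$ is nonsingular. When $\hat G$ is invertible, $\hat\beta$ and $\hat V$ are unchanged if $\bS$ and $\bB$ are multiplied on the right by the same invertible matrix. We may therefore assume that $E[\bS'W\bS]=I$, so that $\|\bS\pi\|_2\asymp|\pi|$. Let $\bB_j$ be the $j$th row of $\bB$. Lemma \ref{lem:sieve} gives
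\begin{equation}\label{eq:basis}
|\bS(x)|^2\le CK,\qquad E|\bB_j|^2\le CK\ell_j=o(n),\qquad |E\bB_j|^2\le C\ell_j.
\end{equation}
For the second bound we used $|\bB_j|^2\le CK\rho_{jK}^{-2}$. For the third we used $|E\bB_j\pi|\le\|1/\rho_{jK}\|_2\|\rho_{jK}\bB_j\pi\|_2$.

The matrix Bernstein inequality \citep[Theorem 6.1.1]{tropp2015} implies the following. If $n$ i.i.d.\ positive semidefinite matrices of order $q$ have mean $I$ and operator norm at most $L$, then their average is within $C(\sqrt\zeta+\zeta)$ of $I$ in expected operator norm, where $\zeta=L\log(2q)/n$. Here $L$ and $q$ are $O(K)$, so $\hat G-I=o_P(1)$ in operator norm. From now on we work on the event that this norm is at most $1/2$. This event depends only on $\mathbf X=(X_1,\dots,X_n)$.

Take $|\lambda|=1$, and put $\gamma=E[\bB]'\lambda$ and $\hat\gamma=\hat G^{-1}\En[\bB]'\lambda$. Constant slopes belong to $\cB_K$, so there is a $\pi$ with $\bB\pi=\lambda$ and $\bS(x)\pi=x\lambda$. It satisfies $|\pi|\le C$ and $\gamma'\pi=1$. Hence $|\gamma|\ge c$. By \eqref{eq:basis}, $\En\bB-E\bB=o_P(1)$, and so
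\begin{equation}\label{eq:gamma}
|\hat\gamma-\gamma|=o_P(|\gamma|).
\end{equation}

\emph{Step 2: the leading term.} Let
\[
\psi=\lambda'\{b(X)-\beta\}+\gamma'\bS'WU,\qquad \sigma_n^2=E\psi^2.
\]
The two terms are uncorrelated and $b$ is bounded. Thus $\sigma_n^2\asymp|\gamma|^2$, and
\[
E\psi^4\le C(1+E|\bS\gamma|^4)\le CK\sigma_n^4.
\]
Since $K/n\to0$, Lyapunov's theorem and Chebyshev's inequality give
\begin{equation}\label{eq:clt}
\sqrt n\,\En[\psi]/\sigma_n\overset{d}{\longrightarrow}N(0,1),\qquad \En[\psi^2]/\sigma_n^2\overset{p}{\longrightarrow}1.
\end{equation}

\emph{Step 3: linearization.} Taylor expansion on each cell gives a $\pi_K$ such that $b-\bB\pi_K$ and $r_K=m-\bS\pi_K$ are uniformly $O(K^{-s/d})=o(n^{-1/2})$. We have
\begin{equation}\label{eq:pihat}
\hat\pi-\pi_K=\hat G^{-1}\En[\bS'WU]+\hat G^{-1}\En[\bS'Wr_K].
\end{equation}
The last term is the coefficient of a least squares projection of $r_K$, so its norm is at most $C\|r_K\|_\infty$. Therefore
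\[
\lambda'(\hat\beta-\beta)=\En[\psi]+(\hat\gamma-\gamma)'\En[\bS'WU]+o_P(\sigma_n/\sqrt n).
\]
Given $\mathbf X$, the middle term has mean zero and variance at most $C|\hat\gamma-\gamma|^2/n$. By \eqref{eq:gamma},
\begin{equation}\label{eq:linear}
\lambda'(\hat\beta-\beta)=\En[\psi]+o_P(\sigma_n/\sqrt n).
\end{equation}
If $\lambda$ is the $j$th unit vector, then $\sigma_n^2\le C\ell_j$ by \eqref{eq:basis}. This proves the rate.

\emph{Step 4: the variance estimator.} With $\hat m=\bS\hat\pi$,
\[
\lambda'\hat\psi-\psi=\lambda'(\hat b-b)-\lambda'(\hat\beta-\beta)+(\hat\gamma-\gamma)'\bS'WU-\hat\gamma'\bS'W(\hat m-m).
\]
By \eqref{eq:pihat}, the second moment matrix of $\hat\pi-\pi_K$ given $\mathbf X$ has operator norm at most $C/n$. Hence, for each $i$,
\[
E\big[|\hat b-b|^2(X_i)\mid\mathbf X\big]\le\frac{C(1+|\bB(X_i)|^2)}{n},\qquad
E\big[|\hat m-m|^2(X_i)\mid\mathbf X\big]\le\frac{CK}{n}.
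\]
The sample mean squares of the four terms are thus, in order, $O_P(K\log n/n)$, $O_P(\sigma_n^2/n)$, $O_P(|\hat\gamma-\gamma|^2)$ and $O_P(\sigma_n^2K/n)$. Each is $o_P(\sigma_n^2)$. By \eqref{eq:clt}, $\lambda'\hat V\lambda/\sigma_n^2\to1$ in probability. The theorem now follows from \eqref{eq:clt} and \eqref{eq:linear}. \qed

\subsection{Proof of Theorem \ref{th:efficient}}
The variance of $\psi_j^*$ is finite because $h_j^*\in L^2$. To see that $\psi_j^*$ is the efficient influence function, we check that it is a gradient and that it lies in the closure of the scores \citep[Section 25.3]{vaart1998}.

Consider a path in $\cP$, indexed by $t$, that is differentiable in quadratic mean at $t=0$ with score $\dot\ell$. By \eqref{eq:riesz},
\[
\beta_{j,t}-\beta_j-E_t\psi_j^*=(E_t-E)\big[b_{j,t}-b_j-h_j^{*\prime}\Sigma^{-1}(m_t-m)\big].
\]
The densities are bounded, so $\|f_t-f\|_2=O(t)$. Convergence in total variation and the moment bounds give $m_t\to m$ boundedly in probability. By \eqref{eq:norms}, the same holds for $b_t\to b$. The bracket therefore tends to zero in $L^2$, and the right side is $o(t)$. Since $E_t\psi_j^{*2}$ is bounded, differentiability in quadratic mean gives $E_t\psi_j^*/t\to E[\psi_j^*\dot\ell]$. So $\psi_j^*$ is a gradient.

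Next put $U_L=U1\{|U|\le L\}-E[U1\{|U|\le L\}\mid X]$ and $\Sigma_L=E[UU_L'\mid X]$. As $L\to\infty$, $\Sigma_L\to\Sigma$ uniformly. Let $\varphi(X)$ be bounded with mean zero, and let $h\in\cM$ have polynomial components. For large $L$ and small $t$, multiply the distribution of the data by
\[
\{1+t\varphi(X)\}\{1+t\,h(X)'\Sigma_L(X)^{-1}U_L\}.
\]
The new regression function is $m+th$, so this path lies in $\cP$ for a larger $C_0$. Its score tends in $L^2$ to $\varphi+h'\Sigma^{-1}U$ as $L\to\infty$. Such functions $h$ are dense in $\cM$, and so $\psi_j^*$ is a limit of scores.

Finally, let $\lambda$ be the $j$th unit vector in the preceding proof, and put $h_K=\bS\gamma$. Let $\cM_K$ be the span of the columns of $\bS$. For $h\in\cM_K$,
\[
E[h_K'Wh]=E\big[b_j[h]\big]=E[h_j^{*\prime}\Sigma^{-1}h].
\]
Choose $\tilde h_K\in\cM_K$ with $\tilde h_K\to h_j^*$ in $L^2$, and take $h=h_K-\tilde h_K$. This gives
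\[
\|h_K-\tilde h_K\|_2\le C_0\|\Sigma^{-1}h_j^*-W\tilde h_K\|_2,
\]
and the right side tends to zero by dominated convergence. Hence $Wh_K\to\Sigma^{-1}h_j^*$ and $\psi\to\psi_j^*$ in $L^2$. Now apply \eqref{eq:linear}. \qed

\subsection{Proof of Theorem \ref{th:lower}}
Let $\alpha=0$, and let $e_i\sim N(0,I_T)$ be independent of $X_i$. We compare $\beta_i=0$ with $\beta_i=b(X_i)$, under the same design. If $nE|Xb(X)|^2\le1$, the Kullback--Leibler divergence between the two samples is at most $1/2$. By Pinsker's inequality, so is their total variation distance. Every estimator then has error at least $|Eb_j|/2$, with probability at least $1/4$, under one of the two processes. It remains to construct $b$.

For the last case, take $b_j=cn^{-1/2}$ and set the other slopes to zero.

If $T<\omega_j$, take a small multiple of \eqref{eq:cramer}, with a clique $J\ni j$. Use $f=1$ if $\int\det x_{J\setminus j}\,d\mu\ne0$, and use $f=1+c\det x_{J\setminus j}$ otherwise.

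In the other two cases, let $f=1$ and $\nu=T-\kappa_j+1\in\{1,2\}$. If $\kappa_j=0$, then $T=1$, and we treat this possibility at the end. Otherwise, relabel so that $j=1$ and $F=\{1,\dots,\kappa_j\}$ is a strong clique. Partition
\[
x_F=\begin{pmatrix}\xi&\Gamma_1\\ \zeta&\Gamma_2\end{pmatrix},
\]
where $(\xi',\zeta')'$ is the first column, $\zeta\in\R^\nu$, and $\Gamma_1$ is square of order $\kappa_j-1$. Put $\theta=(\xi,\Gamma_1,\Gamma_2)$ and $w=\zeta-\Gamma_2\Gamma_1^{-1}\xi$. Let $\chi\ge0$ be a nonzero smooth function of $\theta$, supported in a small neighborhood of $(0,c_0I,0)$, where $c_0>0$ is small. If $\kappa_j=1$, simply take $w=x_1$ and $\chi=1$. For some $w_0>0$, all points with $\chi(\theta)>0$ and $|w|\le w_0$ lie in the support of $X_F$.

For a smooth $g$ supported in $\{|w|\le w_0\}$, define
\[
b_F(x)=\chi(\theta)g(w)\begin{pmatrix}1\\-\Gamma_1^{-1}\xi\end{pmatrix},\qquad b_l=0\ \text{ for }l\notin F.
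\]
Then $b\in\cB$ and $xb(x)=\chi(\theta)g(w)(0',w')'$. The change of variables $x_F\mapsto(\theta,w)$ is smooth and has Jacobian one. Thus, for constants $c_1,c_2>0$,
\[
Eb_1=c_1\int g,\qquad E|Xb(X)|^2=c_2\int|w|^2g^2,\qquad \|b\|_{C^s}\le C\|g\|_{C^s}.
\]
Let $\phi\ge0$ be a nonzero smooth function supported in $\{w_0/2<|w|<w_0\}$.

If $\nu=1$, take $g(w)=c\,t^s\phi(w/t)$ with $t=n^{-1/(2s+3)}$. Then $\|g\|_{C^s}\le Cc$ and $n\int w^2g^2\le Cc^2$, while $\int g\asymp t^{s+1}$.

If $\nu=2$, take
\[
g(w)=\frac{c}{\sqrt{nL}}\sum_{l=1}^L4^l\phi(2^lw),\qquad L=\Big\lfloor\frac{\log_2n}{2s+4}\Big\rfloor.
\]
The summands have disjoint supports. Hence $\|g\|_{C^s}\le Cc\,n^{-1/2}2^{L(s+2)}\le Cc$ and $n\int|w|^2g^2\le Cc^2$, while $\int g\asymp\sqrt{L/n}$. In both cases a small $c$ gives the result.

It remains to treat $\kappa_j=0$ and $T=1$. By Assumption \ref{ass:structure}, there is $l\ne j$ with $\{l\}\in\cH_l$, but the slope $b_j$ cannot depend on $x_j$. This configuration has $T\le\kappa$, and so lies outside the range in which $\ell_j$ is defined and used. The third case of the theorem is to be read with $\kappa_j\ge1$, which is automatic whenever $T\ge2$. \qed

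\subsection{Proof of Proposition \ref{prop:controls}}
Apply \eqref{eq:stable} at each fixed $z$. The constant does not depend on $z$, so \eqref{eq:norms} and \eqref{eq:bounded} hold for functions of $(x,z)$. In the proof of Lemma \ref{lem:sieve}, the extra tensor factor multiplies the sum of squared basis functions by at most $CM^{d_Z}$. That lemma therefore holds with $K=M^{kT+d_Z}$. The approximation error is still $O(M^{-s})=O(K^{-s/d})$, and constant slopes remain in the sieve. The proofs of Theorems \ref{th:normal} and \ref{th:efficient} use no other property of the model or the sieve. \qed

\subsection{Additional Lemmas}

\begin{lemma}\label{lem:rank}
In \eqref{eq:Phi}, let $V$ be a complex vector space, $J=\{1,\dots,r\}$ and $F=\{1,\dots,r_0\}$. Suppose that $0\le r_0\le r\le\dim V$ and $r_0<\dim V$. Put $q_j=\prod_{l>j}N_l$, and assume that
\begin{itemize}
\item[(a)] for each $j$, no nonzero polynomial on $V$ of degree at most $q_j$ vanishes at all of $v_{j,1},\dots,v_{j,N_j}$;
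\item[(b)] for each $i\in\mathcal I$, the vectors $v_{1,i_1},\dots,v_{r_0,i_{r_0}}$ are linearly independent.
\end{itemize}
Then $\Phi$ is injective.
\end{lemma}

\begin{proof}
We use induction on $r\ge1$. Let $\mathcal I'$, $\cU'$ and $\Phi'$ be built from the indices $2,\dots,r$. The set $\mathcal I'$ has $q_1$ elements. If $r=1$, it is a single point and $\cU'=\{0\}$.

Call $v\in V$ \emph{admissible} if $v,v_{2,i_2},\dots,v_{r_0,i_{r_0}}$ are linearly independent for every $i$. When $r_0\le1$, this just means that $v\ne0$. For admissible $v$, $h\in\C^{\mathcal I'}$ and $u'\in\cU'$, we claim that
\begin{equation}\label{eq:norankone}
vh+\Phi'u'=0\quad\Longrightarrow\quad u'=0\ \text{ and }\ h=0.
\end{equation}
This is clear if $r=1$. If $r\ge2$, pass to the quotient $V/\C v$. Its dimension is at least $r-1$ and exceeds $\max\{r_0-1,0\}$. The images of the vectors $v_{j,i}$, $j\ge2$, satisfy (a), because polynomials on the quotient pull back to $V$. They satisfy (b) because $v$ is admissible. The induction hypothesis gives $u'=0$, and then $h=0$.

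Now let $\Phi u=0$. For $1\le e\le N_1$, put $h_e=u_1(e,\cdot)$ and $u_e'=(u_j(e,\cdot))_{j\ge2}\in\cU'$. Then
\begin{equation}\label{eq:slice}
v_{1,e}h_e+\Phi'u_e'=v_{1,1}h_1\qquad\text{for all }e.
\end{equation}
It suffices to show that every $h_e$ is zero, since \eqref{eq:norankone} then gives $u_e'=0$.

Suppose first that $r_0=0$. Then $h_e=h_1$ for all $e$. By (a), $v_{1,e}\ne v_{1,1}$ for some $e$. Applying \eqref{eq:norankone} with $v=v_{1,e}-v_{1,1}$ gives $h_1=0$.

Suppose now that $r_0\ge1$. Let $L(v)$ be the linear map that sends $h\in\C^{\mathcal I'}$ to the class of $vh$ in the quotient $V^{\mathcal I'}/\operatorname{range}\Phi'$. In fixed bases, $L(v)$ is a matrix with $q_1$ columns whose entries are linear in $v$. By \eqref{eq:norankone}, it has full column rank for every admissible $v$. Put $g=L(v_{1,1})h_1$. By \eqref{eq:slice},
\begin{equation}\label{eq:g}
L(v_{1,e})h_e=g\qquad\text{for all }e.
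\end{equation}
The minors of order $q_1+1$ of $[L(v),g]$ are polynomials in $v$ of degree at most $q_1$. They vanish at every $v_{1,e}$, so by (a) they vanish identically. Thus $L(v)h=g$ has a unique solution for every admissible $v$.

The vectors that are not admissible form a finite union of subspaces of dimension $r_0-1\le\dim V-2$. Choose $v'$ outside these subspaces. Then choose $v''$ outside the finitely many proper subspaces obtained by adjoining $v'$ to them. The vectors $v'$ and $v''$ span a complex plane, and all its nonzero vectors are admissible.

For $t\in\C$, let $h(t)$ solve $L(v'+tv'')h(t)=g$. Near any $t$, Cramer's rule applied to a nonsingular set of $q_1$ rows shows that $h(\cdot)$ is holomorphic. By compactness of the unit sphere, $|L(v)h|\ge c|v||h|$ for all $v$ in the plane. So $h(t)\to0$ as $|t|\to\infty$. By Liouville's theorem, $h(\cdot)$ is identically zero, and hence $g=0$. Each $v_{1,e}$ is admissible by (b), so \eqref{eq:g} gives $h_e=0$.
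\end{proof}

\begin{lemma}\label{lem:grid}
There is an integer $N$, depending only on $T$, with the following property. Let $z_{j,i}$, for $j\in[p]$ and $i\le N$, be independent and uniform on $\cX_j$. Let $F\subseteq J\subseteq[p]$ with $J\ne\emptyset$. Let $\Pi$ be a nonrandom $\tau\times T$ matrix with orthonormal rows, where $\tau\ge|J|$ and $\tau>|F|$. Build $\Phi$ from the vectors $v_{j,i}=\Pi z_{j,i}$. Then, for every $\eta>0$,
\[
\Pr\big\{|\Phi u|\ge c|u|\ \text{ for all }u\in\cU\big\}\ge1-\eta,
\]
where $c>0$ depends only on $\eta$, $p$, $T$ and $\cX$.
\end{lemma}

\begin{proof}
Label $J$ as $1,\dots,r$, with the members of $F$ first. Define $N_r,\dots,N_1$ successively by $q_j=\prod_{l>j}N_l$ and $N_j=\binom{T+q_j}{T}\ge2$. Let $N$ be the largest number that arises in this way for $r\le T$.

Consider an array $v=(v_{j,i})_{j\le r,\,i\le N}$ of points in $\R^\tau\subset\C^\tau$. The polynomials of degree at most $q_j$ form a space of dimension at most $N_j$, and its Vandermonde determinant is a nonzero polynomial in the points. So, for Lebesgue almost every $v$, any $N_j$ of the points $v_{j,1},\dots,v_{j,N}$ satisfy condition (a) of Lemma \ref{lem:rank}. Condition (b) also holds for almost every $v$.

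For such a $v$, let $\Phi u=0$ and fix an index $i$. For each $j$, choose $N_j$ indices that include $1$ and $i_j$. The restriction of $u$ to this smaller grid lies in the kernel of the corresponding map \eqref{eq:Phi}. By Lemma \ref{lem:rank}, $u(i)=0$. Thus the smallest singular value $\sigma(v)$ of $\Phi$ is positive for almost every $v$.

The random array $(\Pi z_{j,i})$ lies in a ball and has a bounded density, with radius and bound that do not depend on $\Pi$. Hence $\Pr\{\sigma<c\}$ is at most a constant times the Lebesgue measure of $\{v:|v|\le C,\ \sigma(v)<c\}$. This measure tends to zero as $c\downarrow0$. There are only finitely many choices of $(J,F,\tau)$, so one $c$ serves for all.
\end{proof}

\begin{lemma}\label{lem:sieve}
Let $T\ge\max\{\omega,\kappa+1\}$, $K\le n$ and $n\ge2$, and let Assumption \ref{ass:design} hold. Put $\rho_{jK}=\max\{\rho_j,K^{-1/2}\}$. Then $\|1/\rho_{jK}\|_2^2\le C\ell_j$. Moreover, for all $\alpha\in\R^T$ and $b\in\cB_K$, the function $h(x)=\alpha+xb(x)$ satisfies
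\[
\|h\|_\infty\le C\sqrt K\|h\|_2,\qquad \|\rho_{jK}b_j\|_2\le C\|h\|_2,\qquad \|\rho_{jK}b_j\|_\infty\le C\sqrt K\|h\|_2.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:smallball},
\[
E\rho_{jK}^{-2}\le1+C\int_1^Kt^{-(T-\kappa_j+1)/2}\,dt\le C\ell_j.
\]

For each $l$, consider the piecewise polynomials of degree at most $D+1$ on the cells of $\cX_l$. Take a basis that is orthonormal under the uniform distribution and starts with a fixed basis of the affine functions. The sum of squares of an orthonormal basis does not depend on the basis. Computing it cell by cell shows that it is at most $CM^T$.

Each $b_j$, and each entry of $h$, is a linear combination of tensor products of these functions with at most $k$ non-affine factors. Those products are orthonormal under $\mu$, and their squares sum to at most $CM^{kT}=CK$. By the Cauchy--Schwarz inequality,
\[
\|h\|_\infty\le C\sqrt K\|h\|_2,\qquad \|b_j\|_\infty\le C\sqrt K\|b_j\|_2.
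\]
Since $T-\kappa_j+1\ge2$, \eqref{eq:smallball} and \eqref{eq:norms} give, for $0<t<1$,
\[
\|b_j\|_2^2\le t^{-2}\|\rho_jb_j\|_2^2+\|b_j\|_\infty^2\Pr\{\rho_j\le t\}\le Ct^{-2}\|h\|_2^2+CKt^2\|b_j\|_2^2.
\]
Take $t^2$ to be a small multiple of $1/K$, and absorb the last term. We get $\|b_j\|_2\le C\sqrt K\|h\|_2$, and hence $\|b_j\|_\infty\le CK\|h\|_2$. The two remaining bounds follow from these, from \eqref{eq:norms}, and from $\rho_{jK}\le\rho_j+K^{-1/2}$.
\end{proof}

\end{document}
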